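\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Arm}{\operatorname{Arm}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\gmc}{\operatorname{gmc}}
\newcommand{\x}{\pmb{x}}

\title{Strand passages in the closure of equilateral random walks in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-step equilateral random walk in $\R^3$ can be closed by following the geodesic to its geometric median closure, whose length in the space of edge directions stays bounded in probability as $n\to\infty$. We ask how often the walk passes through itself on the way. We first prove that the expected number of strand passages is asymptotic to $\frac{3}{32}(1+2\log 2)\,n$, and that the expected number within a given arc of $k$ edges becomes of order one at $k\asymp n^{1/3}$. We then show that no short motion does much better. There is an absolute constant $c_*>0$ such that, for fixed $\varepsilon\in(0,1)$ and with probability tending to one, every closing motion of length at most $n^{c_*\varepsilon}$ makes at least $n^{1-\varepsilon}$ pairs of edges collide. In particular, if strand passage is forbidden, the typical distance to closure is at least a positive power of $n$.
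\end{abstract}

\section{Introduction}

The equilateral random walk is the simplest model of a linear polymer, and the closed equilateral walk is the corresponding model of a ring. A real polymer cannot pass through itself. Any geometric recipe for turning a walk into a ring therefore comes with a topological question: does the chain cross itself while the recipe is carried out?

We will study this question for the closure introduced by Cantarella, Chapman, Reiter and Shonkwiler~\cite{CCRS}. Write $\Arm(n)=(S^2)^n\subset\R^{3n}$ for the space of walks $\x=(x_1,\dots,x_n)$ with unit edges, with its uniform probability measure, and $\Pol(n)$ for the closed walks, on which $\sum x_i=0$. If $\mu$ is the geometric median of the $x_i$, the unit vectors $(x_i-\mu)/|x_i-\mu|$ are the edges of a closed polygon $\gmc(\x)$. It is shown in~\cite{CCRS} that this is the point of $\Pol(n)$ nearest to $\x$, and that its distance from $\x$ has a limit law as $n\to\infty$. Each edge turns through an angle of order $n^{-1/2}$. Figure~4 of that paper follows a $10{,}000$-step walk along the geodesic from $\x$ to $\gmc(\x)$, and shows a small trefoil surviving the trip.

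Our first main result, Theorem~\ref{thm:mean}, counts the strand passages along this geodesic. Their number $N$ satisfies
\[
\E N=\frac{3}{32}(1+2\log 2)\,n+O\bigl(\sqrt n\,(\log n)^{C}\bigr).
\]
The coefficient is $0.2237\ldots$, so for $10{,}000$ steps the leading term is more than $2{,}000$. Corollary~\ref{cor:arcs} finds the scale up to which arcs are carried along without crossing themselves: a given arc of $k\sim\lambda n^{1/3}$ edges passes through itself $\lambda^{3/2}/2\pi+o(1)$ times on average.

One might hope to steer around these collisions, since $\Arm(n)$ has $2n$ dimensions and closure imposes only three conditions. Our second main result, Theorem~\ref{thm:lower}, rules this out for short motions. For fixed $\varepsilon\in(0,1)$, with probability tending to one,
\begin{quote}
\emph{every path from $\x$ to $\Pol(n)$ of length at most $n^{c_*\varepsilon}$ makes at least $n^{1-\varepsilon}$ pairs of edges collide.}
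\end{quote}
Here $c_*>0$ is an absolute constant, and the path may be chosen with full knowledge of $\x$. So the bounded distance to closure found in~\cite{CCRS} depends on strand passage. Without it, the distance is typically at least a power of $n$ (Corollary~\ref{cor:embedded}).

As far as we know, neither question has been considered before. The closest relative of our first result is the mean average crossing number $\frac3{16}n\log n+O(n)$ of Diao, Dobay, Kusner, Millett and Stasiak~\cite{DDKMS}, which concerns projections of a stationary walk. Millett, Piatek and Rawdon~\cite{MPR} bound the size of the perturbations needed to change the knot type of a thick polygon. Cantarella and Schumacher~\cite{CS} compute the Jacobian of a related conformal closure, in order to sample closed polygons. Particular locked and interlocked chains are constructed in~\cite{CJ,DLOS}, and Burdzy and Lawler~\cite{BL} study how the self-intersections of a lattice walk shorten the route between its ends. Our lower bound combines the last two themes, in the spirit of the slip-link model of entangled networks~\cite{BDEW}.

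The arguments go as follows. To find $\E N$, we treat the median and the location of a passage as six unknowns in six equations, and count solutions with a Kac--Rice formula. For the lower bound, we show that two interpenetrating arcs of $k$ edges are hooked together in roughly $\sqrt k$ places, and that new hooks keep forming when one arc slides past the other. Sliding therefore costs many collisions. Such pairs of arcs pinch off loops which contain almost all of the edges, and the edges that remain are too few to bring the ends together by a short motion.

\section{Closing motions}

\begin{definition}
A \emph{motion} of $\x$ is a continuous path $\x(s)$, $0\le s\le1$, in $\Arm(n)$ with $\x(0)=\x$. It is a \emph{closing motion} if $\x(1)\in\Pol(n)$. Its \emph{length} is measured in $\R^{3n}$, and its \emph{amplitude} is
\[
\Bigl(\sum_e\delta_e^2\Bigr)^{1/2},\qquad\text{where }\delta_e=\max_s|x_e(s)-x_e|.
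\]
A \emph{passage} is a triple $(s,j,k)$ with $s<1$ and $k\ge j+2$ such that the $j$th and $k$th edges of the polygonal arc $\x(s)$ meet. If there is such an $s$, we say that edges $j$ and $k$ \emph{collide}.
\end{definition}

By Minkowski's inequality, the amplitude of a motion is at most its length.

The geometric median $\mu$ of $\x$ minimizes $p\mapsto\sum|x_i-p|$, and is almost surely unique when $n\geq3$. A point $p$ of the open unit ball is the median exactly when
\[
\sum_i\psi_p(x_i)=0,\qquad\text{where }\psi_p(x)=\frac{x-p}{|x-p|}.
\]

\begin{definition}
If $|\mu|<1$, the \emph{closure geodesic} of $\x$ is the closing motion which turns each $x_i$ to $\psi_\mu(x_i)$ at constant speed along the shorter great circle arc. We let $N_{jk}$ be its number of passages between edges $j$ and $k$, and put $N=\sum N_{jk}$. Otherwise $\gmc(\x)$ is undefined, and we set these counts to zero.
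\end{definition}

Throughout, $n$ is large, $c$ and $C$ are positive constants, and $\Lambda$ stands for $C(\log n)^C$. The constants may change at each occurrence. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every $K$, and an event has \emph{overwhelming probability} if its complement has negligible probability. We set
\[
r=\frac{\log n}{\sqrt n}.
\]

We need two facts from~\cite[Lemma~11 and Theorem~18]{CCRS}. The angle between $x$ and $\psi_p(x)$ is at most $\arcsin|p|$, and $\Prob(|\mu|\ge t)\le Ce^{-cnt^2}$ for $t<1/200$. Hence, with overwhelming probability, $|\mu|<r$ and the closure geodesic has length at most $2\log n$.

We will also use the classical local limit theorem in the following uniform form. Let $g_M$ be the density of $\mathcal N(0,\frac M3I)$ on $\R^3$.

\begin{lemma}\label{lem:llt}
Take $M\ge6$ independent, identically distributed unit vectors with mean $a$, whose density with respect to the uniform probability measure is within $\rho$ of $1$. If $\rho$ is sufficiently small, their sum has a continuous density $q$, and
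\[
|q(y)-g_M(y-Ma)|\le C(M^{-1/2}+\rho)M^{-3/2}\quad\text{for all }y.
\]
If $\rho=0$, then also $|\nabla q|\le CM^{-2}$.
\end{lemma}

\begin{proof}
The characteristic function $\chi(\zeta)$ of one vector is within $\rho$ of $\sin|\zeta|/|\zeta|$. A sum of three of the vectors has density at most $(1+\rho)^3/8\pi$, so $\int|\chi|^6\le C$ by Plancherel's theorem. Frequencies outside a small fixed ball thus contribute $O(e^{-cM})$ to the inversion integral. Inside the ball, $\log\chi=i\langle a,\zeta\rangle-|\zeta|^2/6+O(\rho|\zeta|^2+|\zeta|^3)$, which gives the first bound. When $\rho=0$, the second follows from $\int|\zeta||\chi|^M\le CM^{-2}$.
\end{proof}

\section{Asymptotics of the number of passages along the closure geodesic}

Fix edges $j$ and $k\ge j+2$. We call the $M=k-j-1$ edges between them \emph{inner}, and the $M'=n-2-M$ edges before $j$ or after $k$ \emph{outer}. We begin with a rough bound, which takes care of the extreme values of $M$ and of the walks with a large median.

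\begin{lemma}\label{lem:crude}
We always have $\E N_{jk}^2\le C\log^2n$. If $M\le5$, then $\E N_{jk}\le\Lambda/\sqrt n$.
\end{lemma}

\begin{proof}
Each passage occurs at a zero of
\[
f(s)=\det\Bigl(x_j(s),\,x_k(s),\,\sum_{\rm inner}x_i(s)\Bigr).
\]
Along the closure geodesic $x_i(s)=\cos(s\theta_i)x_i+\sin(s\theta_i)y_i$, with $y_i$ a unit vector and $0\le\theta_i\le\pi/2$. So $f$ is entire and $|f|\le CM$ on the complex disk $|s|\le2$. By Jensen's formula, $N_{jk}\le\log_2(CM/|f(0)|)$.

Given all edges except $x_{j+1}$, the number $f(0)$ is uniform on an interval of length $2|x_j\times x_k|$. Since $\E|x_j\times x_k|^{-1}=\pi/2$, the density of $f(0)$ is at most $\pi/4$. This proves the first claim. By Cauchy--Schwarz, it follows that $\E(N_{jk};|\mu|\ge r)$ is negligible.

If $M\le5$ and $|\mu|<r$, then $f$ changes by $O(r)$ on $[0,1]$, so a passage requires $|f(0)|\le Cr$. Integrating Jensen's bound over this event gives $O(r\log n)$.
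\end{proof}

For the remaining pairs we can be precise. Define a bounded decreasing function $w$ on $[0,1]$ by
\[
w(\sin^2\theta)=\frac{3}{16\pi}\bigl(\theta\cot\theta+\cos^2\theta\bigr),\qquad 0\le\theta\le\frac\pi2 .
\]

\begin{proposition}\label{prop:pair}
Suppose that $M,M'\ge6$, and let $\tau=M/(n-2)$. Then, uniformly in $j$ and $k$,
\[
\E N_{jk}=\frac{n}{M^{1/2}M'^{\,3/2}}\left(w(\tau)+O\Bigl(\frac{\Lambda}{\sqrt{\min(M,M')}}\Bigr)\right).
\]
\end{proposition}

\begin{proof}
As we just saw, it suffices to estimate $\E(N_{jk};|\mu|<r)$. Put $n'=n-2$.

\emph{Step 1: an integral formula.} For $|p|<r$, let $\gamma_{p,s}(x)$ be the point a fraction $s$ of the way along the arc from $x$ to $\psi_p(x)$. It is smooth in $(p,s,x)$. With $P_x=I-xx^T$,
\begin{equation}\label{eq:taylor}
\gamma_{p,s}(x)=x-sP_xp+O(r^2),\quad
\partial_s\gamma_{p,s}(x)=-P_xp+O(r^2),\quad
\partial_p\psi_p(x)=-P_x+O(r).
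\end{equation}
Moreover, $\gamma_{p,s}$ is a diffeomorphism of $S^2$ within $O(r)$ of the identity in $C^1$. So for fixed $p$ and $s$, the vectors $z_i=\gamma_{p,s}(x_i)$ are independent, with density $1+O(r)$ and mean $-\frac23sp+O(r^2)$. The case $s=1$ describes the $\psi_p(x_i)$.

For $\omega=(p,s,u,t)$ in $\Omega=\{|p|<r\}\times[0,1)\times[0,1]^2$, define $F=(F_1,F_2)\in\R^6$ by
\[
F_1(\x,\omega)=\sum_{i=1}^n\psi_p(x_i),\qquad
F_2(\x,\omega)=uz_j+\sum_{\rm inner}z_i+tz_k .
\]
The equation $F_1=0$ says that $p=\mu$. Given this, $F_2=0$ says that edges $j$ and $k$ meet at time $s$, at the points specified by $u$ and $t$.

We restrict to the open set of full measure on which the $x_i$ are distinct. The tangent planes to $S^2$ at three distinct points span $\R^3$. Hence the inner edges can move $F_2$ in any direction, while the outer edges can move $F_1$ in any direction without affecting $F_2$. Thus $F(\cdot,\omega)$ is a submersion. Let $\sigma_\omega=\delta(F(\x,\omega))\,d\Prob(\x)$ be the surface measure on its zero set, divided by its normal Jacobian and by the volume of $\Arm(n)$.

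The coarea formula for the two projections of the manifold $\{F=0\}$ (cf.~\cite[Chapter~13]{BCSS}) gives the Kac--Rice formula
\begin{equation}\label{eq:kr}
\E(N_{jk};|\mu|<r)=\int_\Omega\int|\det\partial_\omega F|\,d\sigma_\omega\,d\omega .
\end{equation}
Since $F_1$ does not depend on $s$, $u$ or $t$,
\[
|\det\partial_\omega F|=|\det\partial_pF_1|\cdot|\det(\partial_sF_2,z_j,z_k)|.
\]
In~\eqref{eq:kr} we have used Sard's theorem: almost surely this determinant is nonzero at every zero of $F(\x,\cdot)$, so the two edges are not parallel there, and zeros correspond bijectively to passages.

We integrate against $\sigma_\omega$ over the outer edges first, then the inner edges, and finally $x_j$ and $x_k$. Let $q$ and $q'$ be the continuous densities of $\sum_{\rm inner}z_i$ and $\sum_{\rm outer}\psi_p(x_i)$. They give the masses of the fibers of these sums at \emph{every} level, because splitting a sum into two groups of at least three terms expresses the mass as a convolution of two bounded densities. For fixed $x_j$ and $x_k$, the mass of $\sigma_\omega$ is therefore
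\begin{equation}\label{eq:mass}
\int q'\Bigl(-\sum_{i=j}^k\psi_p(x_i)\Bigr)\,\delta(F_2)\,d\Prob(x_{j+1},\dots,x_{k-1}),
\end{equation}
where the measure $\delta(F_2)\,d\Prob$ has total mass $q(-uz_j-tz_k)$. By Lemma~\ref{lem:llt}, the quantity~\eqref{eq:mass} is at most $C(MM')^{-3/2}$.

\emph{Step 2: the determinant.} We claim that
\begin{equation}\label{eq:good}
\sum_{\rm inner}P_{x_i}=\tfrac23MI+O(\sqrt M\log n),\qquad
\sum_{i=1}^nP_{x_i}=\tfrac23n'I+O(\sqrt n\log n)
\end{equation}
outside a set of negligible $\sigma_\omega$-measure, uniformly in $\omega$. Set aside $x_j$, $x_k$, six inner edges and six outer edges. This changes the sums by $O(1)$, and by Hoeffding's inequality the remaining sums obey~\eqref{eq:good} with overwhelming probability. Integrating over the twelve reserved edges first shows that any event determined by the remaining edges has $\sigma_\omega$-measure at most $C$ times its probability. This proves the claim. The same argument applies to the first half of~\eqref{eq:good} under the measure $\delta(F_2)\,d\Prob$ in~\eqref{eq:mass}.

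Put $R=\frac23n'p$, so that $\frac23Mp=\tau R$. When~\eqref{eq:good} holds, \eqref{eq:taylor} gives
\[
\partial_pF_1=-\tfrac23n'I+O(\Lambda\sqrt n),\qquad \partial_sF_2=-\tau R+O(\Lambda\sqrt{M/n}),
\]
and hence
\begin{equation}\label{eq:det}
|\det\partial_\omega F|=\bigl(\tfrac23n'\bigr)^3\Bigl(\tau\,|\det(R,x_j,x_k)|+O(\Lambda\sqrt{M/n})\Bigr).
\end{equation}
The determinant is always $O(n^4)$, so the exceptional set contributes negligibly to~\eqref{eq:kr}.

\emph{Step 3: the mass.} If $F_2=0$, then $|\sum_{\rm inner}z_i|\le2$. If the first half of~\eqref{eq:good} also holds, then
\[
\sum_{i=j}^k\psi_p(x_i)=\sum_{\rm inner}\bigl(\psi_p(x_i)-z_i\bigr)+O(1)=-(1-s)\tau R+O(\Lambda).
\]
The densities $q$ and $q'$ have means $-s\tau R+O(\Lambda)$ and $-(1-\tau)R+O(\Lambda)$. By Lemma~\ref{lem:llt} and the bound $|\nabla g_M|\le CM^{-2}$, the mass~\eqref{eq:mass} equals
\begin{equation}\label{eq:mass2}
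g_M(s\tau R)\,g_{M'}\bigl((1-s\tau)R\bigr)+O\Bigl(\frac{\Lambda(MM')^{-3/2}}{\sqrt{\min(M,M')}}\Bigr).
\end{equation}
The main term is independent of $x_j$, $x_k$, $u$ and $t$. Completing the square shows that it equals $g_{n'}(R)\,g_{MM'/n'}((1-s)\tau R)$.

\emph{Step 4: integration.} Insert~\eqref{eq:det} and~\eqref{eq:mass2} in~\eqref{eq:kr} and change variables from $p$ to $R$, which absorbs the factor $(\frac23n')^3$. The new domain has volume at most $\Lambda n^{3/2}$, and $\tau|R|\le\Lambda M/\sqrt n$ on it. The errors therefore add up to at most
\[
\Lambda\, n\,M^{-1/2}M'^{\,-3/2}\min(M,M')^{-1/2},
\]
as required. In the main term we may extend the integral to $\R^3$ at negligible cost. We have $\E|\det(R,x_j,x_k)|=\frac12|R|\,\E|x_j\times x_k|=\frac\pi8|R|$. After replacing $s$ by $1-s$, the main term is
\[
\frac\pi8\int_{\R^3}\int_0^1\tau|R|\,g_{MM'/n'}(s\tau R)\,g_{n'}(R)\,ds\,dR .
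\]
Write $R=\sqrt{n'/3}\,Z$, with $Z$ a standard Gaussian vector, and substitute $a=s|Z|$. We obtain
\[
\frac{n'}{M^{1/2}M'^{\,3/2}}\cdot\frac{3\pi}{8(2\pi)^{3/2}}\;\E\int_0^{|Z|}\exp\Bigl(-\frac{a^2\tau}{2(1-\tau)}\Bigr)da .
\]
By Lemma~\ref{lem:gauss} in the Appendix, this is $n'M^{-1/2}M'^{\,-3/2}w(\tau)$.
\end{proof}

It remains to add up the contributions of the pairs.

\begin{theorem}\label{thm:mean}
For $\x$ uniformly distributed in $\Arm(n)$, the number of passages along the closure geodesic satisfies
\[
\E N=\frac3{32}(1+2\log2)\,n+O\bigl(\sqrt n\,(\log n)^C\bigr).
\]
\end{theorem}

\begin{proof}
There are $M'+1$ pairs with a given value of $M$. By Lemma~\ref{lem:crude}, the $O(n)$ pairs with $M\le5$ and the $O(1)$ pairs with $M'\le5$ contribute at most $\Lambda\sqrt n$. So do the error terms in Proposition~\ref{prop:pair}, because
\[
\sum_M(MM')^{-1/2}\min(M,M')^{-1/2}\le\frac{C\log n}{\sqrt n}.
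\]
Up to $O(\sqrt n)$, the main terms give $n$ times a Riemann sum for $w(\tau)/\sqrt{\tau(1-\tau)}$. This function has total variation $O(\sqrt n)$ on $[1/n,1-1/n]$, so with a further error $O(\sqrt n)$ we get
\[
n\int_0^1\frac{w(\tau)\,d\tau}{\sqrt{\tau(1-\tau)}}
=\frac{3n}{8\pi}\int_0^{\pi/2}(\theta\cot\theta+\cos^2\theta)\,d\theta
=\frac{3n}{8\pi}\Bigl(\frac\pi2\log2+\frac\pi4\Bigr).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:arcs}
Fix an arc of $k\le n/2$ consecutive edges, and let $N(k)$ count the passages along the closure geodesic between two edges of this arc. Then
\[
\E N(k)=\frac{k^{3/2}}{2\pi\sqrt n}\bigl(1+O(k/n)\bigr)+O\Bigl(\frac{\Lambda k}{\sqrt n}\Bigr).
\]
In particular, if $k=o(n^{1/3})$, the probability that the arc passes through itself tends to zero.
\end{corollary}

\begin{proof}
Sum in the same way, using $w(\tau)=\frac3{8\pi}+O(\tau)$ and $\sum_{M=1}^{k-2}(k-1-M)M^{-1/2}=\frac43k^{3/2}+O(k)$.
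\end{proof}

\section{A lower bound for all short closing motions}

\subsection{Strategy for the lower bound}

We can no longer average over $\x$ with the motion held fixed, since the motion may depend on $\x$ in any way. Instead we will establish properties of the initial walk which constrain all motions of small amplitude at once.

We first describe a local configuration, called a clasp, which can be undone only by bending it or by a collision. We then show that the number of clasps between two long arcs varies slowly when one arc is translated. A deterministic induction on scales turns this into a lower bound on the collisions caused by sliding, even if the arcs flex slightly as they slide. Finally, we cover most of the walk by disjoint loops whose ends are clasped in many places.

\subsection{Clasps}

For each of the six vectors $\nu\in\{\pm e_1,\pm e_2,\pm e_3\}$, let $E_\nu$ and $E'_\nu$ be unit segments parallel, respectively, to the two coordinate axes perpendicular to $\nu$. Place the midpoint of $E_\nu$ at $0$ and that of $E_\nu'$ at $\nu/10$. Any two points can be joined by unit steps, so there is an equilateral arc having these twelve segments among its edges. We fix one such \emph{model arc}, which need not be embedded, and let $\ell\geq12$ be its number of edges.

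\begin{lemma}\label{lem:clasp}
There is an $\eta>0$ with the following property. Suppose two $\ell$-edge arcs move continuously, with every edge vector staying within $2\eta$ of the corresponding edge vector of the model. Let $y(s)$ be the vector from the initial vertex of the first arc to that of the second. If $|y|\le1/20$ at one time and $|y|\ge1$ at another, then the arcs meet at a time strictly in between.
\end{lemma}

\begin{proof}
Consider the edge of the first arc corresponding to $E_\nu$ and the edge of the second corresponding to $E'_\nu$, with edge vectors $a$ and $a'$. Write the vector from the midpoint of the former to the midpoint of the latter as $u_\nu a+u'_\nu a'+h_\nu\nu$. The two edges meet if $h_\nu=0$ and $|u_\nu|,|u'_\nu|\le1/2$.

For exact translates of the model, $h_\nu=1/10+\langle y,\nu\rangle$ and $|u_\nu|,|u_\nu'|\le|y|_\infty$. Choose $\eta$ so that all three coefficients are within $1/50$ of their values for exact translates whenever $|y|_\infty\le1/5$.

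Start at the time when $|y|\le1/20$. All six $h_\nu$ are then positive. Run the motion toward the other time, and stop when $|y|_\infty$ first reaches $1/5$. Now some $h_\nu$ is negative. It vanished on the way, at a moment when $|u_\nu|,|u'_\nu|\le1/5+1/50$.
\end{proof}

Divide the walk into consecutive \emph{slots} of $\ell$ edges, numbered from $0$, leaving out fewer than $\ell$ edges at the end. Let $T_i=x_1+\dots+x_{i\ell}$ be the initial vertex of slot $i$. Put $\xi_i=1$ if every edge of slot $i$ is within $\eta$ of the corresponding edge of the model, and $\xi_i=0$ otherwise. Then $\E\xi_i$ is a positive constant.

A \emph{block} of size $3^e$ is a set of slots of the form $\{a3^e,\dots,(a+1)3^e-1\}$. Let $\phi(y)=\max(0,1-40|y|)$. For disjoint blocks $A$ and $B$ of the same size and $v\in\R^3$, we define
\[
X_{AB}(v)=\sum_{i\in A,\,j\in B}\xi_i\,\xi_j\,\phi(T_j-T_i+v).
\]
This is a weighted count of the clasps that would be present if $B$ were translated by $v$.

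\subsection{A probabilistic bound on the variation of $X_{AB}$}

The function $X_{AB}$ is a discrete intersection local time, and the estimate we need is analogous to the H\"older continuity of its Brownian counterpart~\cite{GHR}. We will derive it from a standard inequality of John--Nirenberg type (cf.~\cite{Garsia}).

\begin{lemma}\label{lem:bmo}
Let $\F_1\subset\dots\subset\F_{k+1}$ be $\sigma$-fields and let $Y_i$ be $\F_{i+1}$-measurable. Suppose that $|Y_i|\le a$ and $\E(|Y_i+\dots+Y_k|\mid\F_i)\le a$ for all $i$. Then $\Prob(|\sum Y_i|>5aK)\le2^{-K}$ for each positive integer $K$.
\end{lemma}

\begin{proof}
Put $U_i=Y_1+\dots+Y_{i-1}$. The hypothesis extends to stopping times, so $\E(|U_{\sigma'}-U_\sigma|\mid\F_\sigma)\le2a$ for stopping times $\sigma\le\sigma'\le k+1$. From any stopping time, $U$ therefore goes on to move a distance $4a$ with conditional probability at most $1/2$. Each such move has size at most $5a$, so the event in question requires $K$ successive moves.
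\end{proof}

We will always take $K=\lceil\log^2n\rceil$, and conclude that $|\sum Y_i|\le\Lambda a$ with overwhelming probability.

\begin{proposition}\label{prop:regular}
With overwhelming probability, the following statements hold for all disjoint blocks $A,B$ of any common size $k$ and all $v,v'\in\R^3$.
\begin{itemize}
\item[(a)] $|X_{AB}(v)-X_{AB}(v')|\le\Lambda k^{1/4}(1+|v-v'|)^{1/2}$.
\item[(b)] For each block size $k'\le k$, at most $\Lambda\sqrt{k/k'}$ pairs of blocks $A'\subset A$, $B'\subset B$ of size $k'$ have $X_{A'B'}(v)\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
By the union bound we may fix $A$ and $B$. Since the statements concern all translations, we may move both arcs so that they start at the origin. They are then independent walks. Let $W_t$ denote a sum of $t\ell$ independent uniform unit vectors. By Hoeffding's inequality, $\Prob(|W_t|>\sqrt t\log n)$ is negligible.

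From any starting point, the expected number of visits of the $T_j$ to a ball of radius $\rho\ge1$ is at most $1+\sum_{t\ge1}\min(1,C\rho^3t^{-3/2})\le C\rho^2$. Apply Lemma~\ref{lem:bmo} to these visits, and take a union bound over integer centers and radii of size $O(n)$. With overwhelming probability,
\begin{equation}\label{eq:occupation}
\#\{j\in B:|T_j-z|\le\rho\}\le\Lambda\rho^2\quad\text{for all }z\in\R^3\text{ and }\rho\ge1 .
\end{equation}

Condition on the edges of $B$ and assume~\eqref{eq:occupation}. Put $f(z)=\sum_{j\in B}\xi_j\phi(T_j-z)$ and $f_t(z)=\E f(z+W_t)$. By Lemma~\ref{lem:llt}, each $j$ contributes at most $C(1+t)^{-3/2}$ to $f_t(z)$ and at most $C(1+t)^{-2}$ to its gradient. The contributions are negligible unless $|T_j-z|\le1+\sqrt t\log n$, which holds for at most $\Lambda(1+t)$ indices. Thus for $0\le t\le n$,
\begin{equation}\label{eq:heat}
0\le f_t\le\frac{\Lambda}{\sqrt{1+t}},\qquad\operatorname{Lip}(f_t)\le\frac{\Lambda}{1+t}.
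\end{equation}

Fix $v$ and $v'$. For $i\in A$, let $Y_i=\xi_i(f(T_i-v)-f(T_i-v'))$, so that $\sum Y_i=X_{AB}(v)-X_{AB}(v')$. Let $\F_i$ be generated by the slots of $A$ before $i$. Then $T_i$ is $\F_i$-measurable and $\xi_i$ is independent of $\F_i$. Summing~\eqref{eq:heat} over $t$ gives
\[
|Y_i|\le\Lambda,\qquad
\sum_{i'\ge i}\E(|Y_{i'}|\mid\F_i)\le\Lambda\sqrt k,\qquad
\Bigl|\sum_{i'\ge i}\E(Y_{i'}\mid\F_i)\Bigr|\le\Lambda|v-v'|.
\]
Consequently, for every $i_0\in A$,
\begin{align*}
\E\Bigl(\bigl(\textstyle\sum_{i\ge i_0}Y_i\bigr)^2\Bigm|\F_{i_0}\Bigr)
&=\sum_{i\ge i_0}\E\Bigl(Y_i^2+2Y_i\sum_{i'>i}\E(Y_{i'}\mid\F_{i+1})\Bigm|\F_{i_0}\Bigr)\\
&\le\Lambda\sqrt k\,(1+|v-v'|).
\end{align*}
Lemma~\ref{lem:bmo} now proves (a) for the given $v$ and $v'$. The function $X_{AB}$ is $40n^2$-Lipschitz and vanishes for $|v|\geq n+1$. A union bound over a grid of mesh $n^{-3}$ gives (a) throughout the ball of radius $n+1$, and projecting $v$ and $v'$ onto that ball gives it everywhere.

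For (b), replace all the $\xi$'s by $1$ and apply Lemma~\ref{lem:bmo} to $Y_i=f(T_i-v)$, using the first bound in~\eqref{eq:heat} and the same grid. This shows that $\sum_{i,j}\phi(T_j-T_i+v)\le\Lambda\sqrt k$ for all $v$. Integrating over a ball,
\[
\#\{(i,j)\in A\times B:|T_j-T_i+v|\le\rho\}\le\Lambda\rho^3\sqrt k\qquad(\rho\ge1).
\]
With overwhelming probability, every block of size $k'$ has diameter at most $\sqrt{k'}\log n$, as measured between its points $T_i$. If $X_{A'B'}(v)\ne0$, then all $k'^2$ elements of $A'\times B'$ are counted above with $\rho=3\sqrt{k'}\log n$. Dividing by $k'^2$ proves (b).
\end{proof}

\subsection{A bound on the cost of sliding}

In this subsection we fix a walk which satisfies the conclusions of Proposition~\ref{prop:regular}, and any motion of it. We also fix an integer $J\ge1$, on which constants may depend. Let $b$ be a power of $3$ which is at least a fixed positive power of $n$, and set
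\[
k_h=b^{h+1},\qquad D_h=b^{h/2}\qquad(0\le h\le J).
\]
Write $T_i(s)=x_1(s)+\dots+x_{i\ell}(s)$ and $\Delta_i(s)=T_i(s)-T_i$. The \emph{slide} of one block relative to another is
\[
v_{AB}(s)=\Delta_{\min B}(s)-\Delta_{\min A}(s).
\]
We call a block \emph{stiff} if the sum of $\delta_e^2$ over its edges is at most $b^{-3}$.

\begin{proposition}\label{prop:slide}
Let $A$ and $B$ be disjoint, nonadjacent, stiff blocks of size $k_J$. Suppose that $X_{AB}(0)\ge b^{-1/8}\sqrt{k_J}$ and $|v_{AB}(1)|\ge3D_J$. If $n$ is large, then at least $k_J/b$ pairs of edges collide.
\end{proposition}

The idea of passing from constant translations to varying ones by refining the time scale is familiar from regularization by noise~\cite{Davie,CG}.

\begin{proof}
Let $A'\subset A$ and $B'\subset B$ be blocks of size $k_h$. By stiffness and Cauchy--Schwarz, for all $i\in A'$, $j\in B'$ and $s$,
\begin{equation}\label{eq:stiff}
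|\Delta_j(s)-\Delta_i(s)-v_{A'B'}(s)|\le2\sqrt{\ell k_hb^{-3}}=2\sqrt\ell\,D_h/b .
\end{equation}
Taking $h=J$, we see that $|\Delta_j(1)-\Delta_i(1)|\ge2D_J$ for all $(i,j)\in A\times B$. This has two consequences.

First, say that $(i,j)$ is \emph{caught} if $\xi_i=\xi_j=1$ and $|T_j(s)-T_i(s)|\le1/20$ at some time. The same distance is at least $1$ at time $0$ or at time $1$, and no edge of $A$ or $B$ changes by more than $b^{-3/2}\le\eta$. By Lemma~\ref{lem:clasp}, an edge of slot $i$ collides with an edge of slot $j$. So it is enough to count caught pairs.

Second, each curve $v_{A'B'}$ has endpoints at least $2D_J$ apart. Given a point on it, we can therefore find another point on it at any prescribed distance up to $D_J$.

We now prove the following statement by induction on $h$. \emph{If $A'\subset A$ and $B'\subset B$ have size $k_h$ and $z$ lies on the curve $v_{A'B'}$, then the number of caught pairs $(i,j)\in A'\times B'$ with $|T_j-T_i+z|\le2D_h$ is at least}
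\begin{equation}\label{eq:induction}
7^{-h}D_h\bigl(X_{A'B'}(z)-\Lambda b^{-1/4}\sqrt{k_h}\bigr).
\end{equation}
The factor $\Lambda$ grows with $h$, which is harmless because $J$ is fixed. We note that $k_h^{1/4}D_h^{1/2}=b^{-1/4}\sqrt{k_h}$. By Proposition~\ref{prop:regular}(a), the error term in~\eqref{eq:induction} thus allows us to move the argument of $X_{A'B'}$ by $D_h$.

For $h=0$, a pair which contributes to $X_{A'B'}(z)$ has $\xi_i=\xi_j=1$ and $|T_j-T_i+z|<1/40$. By~\eqref{eq:stiff}, it is caught at a time when $v_{A'B'}=z$. Since $\phi\le1$, there are at least $X_{A'B'}(z)$ such pairs.

Now let $h\ge1$. For each integer $a$ with $0\le a\le\sqrt b/7$, choose a point $z_a$ on the curve $v_{A'B'}$ with $|z_a-z|=7aD_{h-1}\le D_h$. Consider blocks $A''\subset A'$ and $B''\subset B'$ of size $k_{h-1}$ with $X_{A''B''}(z_a)\ne0$. By~\eqref{eq:stiff}, the curve $v_{A''B''}$ has a point within $D_{h-1}$ of $z_a$. The inductive hypothesis at that point shows that $A''\times B''$ contains at least
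\[
7^{-(h-1)}D_{h-1}\bigl(X_{A''B''}(z_a)-\Lambda b^{-1/4}\sqrt{k_{h-1}}\bigr)
\]
caught pairs with $|T_j-T_i+z_a|\le3D_{h-1}$.

By Proposition~\ref{prop:regular}(b) there are at most $\Lambda\sqrt b$ such pairs of blocks, and their values $X_{A''B''}(z_a)$ sum to $X_{A'B'}(z_a)$. Add the estimates, and then move the argument from $z_a$ to $z$. We find at least
\[
7^{-(h-1)}D_{h-1}\bigl(X_{A'B'}(z)-\Lambda b^{-1/4}\sqrt{k_h}\bigr)
\]
caught pairs in $A'\times B'$ with $|T_j-T_i+z_a|\le3D_{h-1}$. The $z_a$ are at least $7D_{h-1}$ apart, so different values of $a$ give different pairs. All these pairs have $|T_j-T_i+z|\le2D_h$. There are at least $\sqrt b/7=D_h/(7D_{h-1})$ values of $a$, and~\eqref{eq:induction} follows.

Finally, take $h=J$ and $z=v_{AB}(0)=0$. As $D_J\sqrt{k_J}=k_Jb^{-1/2}$, the number of caught pairs is at least $7^{-J}k_Jb^{-1/2}(b^{-1/8}-\Lambda b^{-1/4})$. This exceeds $k_J/b$ for large $n$.
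\end{proof}

\subsection{Covering the walk by loops}

Let $I$ be a block of size $3m$, with first and last thirds $I^-$ and $I^+$. We call $I$ \emph{tangled} if $X_{I^-I^+}(0)\ge c_0\sqrt m$, where $c_0$ is given by the next lemma. This event depends only on the edges of $I$.

\begin{lemma}\label{lem:tangled}
There are constants $c_0,p_0\in(0,1)$ such that, for large $m$, the conditional probability that $I$ is tangled given the edges of its middle third is at least $p_0$ whenever their sum has norm at most $2\sqrt{\ell m}$.
\end{lemma}

\begin{proof}
We work conditionally on the middle third. Let $X$ be the part of $X_{I^-I^+}(0)$ in which $i$ lies in the first half of $I^-$ and $j$ lies in the last half of $I^+$. Given slots $i$ and $j$ as well, $T_j-T_i$ is a fixed vector of norm $O(\sqrt m)$ plus the sum of the edges in between $m/2$ and $2m$ independent slots. By Lemma~\ref{lem:llt}, each term of $X$ has mean at least $cm^{-3/2}$. So $\E X\ge c\sqrt m$.

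If the terms $(i,j)$ and $(i',j')$ are both nonzero, then $|(T_j-T_{j'})-(T_i-T_{i'})|\le1$. This has probability at most $C(1+|i-i'|+|j-j'|)^{-3/2}$, and depends only on the two halves we selected. Given those halves, the other halves of $I^-$ and $I^+$ produce $|T_j-T_i|\le1$ with probability at most $Cm^{-3/2}$. Summing over the four indices gives $\E X^2\le Cm$, and the Paley--Zygmund inequality finishes the proof.
\end{proof}

Now fix large block sizes $m_0$ and $m_1=3^Hm_0$. From here on we consider only the slots which lie in complete blocks of size $m_1$, and only tangled blocks with size in $(m_0,m_1]$. Let $G(i)$ be the number of these tangled blocks which contain slot $i$.

\begin{lemma}\label{lem:scales}
There is an absolute constant $\beta\in(0,1)$ such that $\E\sum_i(7/8)^{G(i)}\le2n\beta^H$.
\end{lemma}

\begin{proof}
Choose $i$ uniformly in a block of size $m_1$, and let $I_0\subset\dots\subset I_H$ be the blocks of sizes $m_0,\dots,m_1$ which contain it. At stage $t$, reveal the edges of $I_t$ and the position of $i$ within $I_t$. Given this information, $I_t$ is the middle third of $I_{t+1}$ with probability $1/3$, and the edges of $I_{t+1}\setminus I_t$ are independent and uniform.

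Let $Z_t$ be the squared norm of the sum of the edges of $I_t$, divided by $\ell|I_t|$. Then $\E Z_0=1$, and the conditional mean of $Z_{t+1}$ is $(Z_t+2)/3$. Let $G_t$ count the tangled blocks among $I_1,\dots,I_t$, and put
\[
V_t=(7/8)^{G_t}(1+\kappa Z_t),\qquad\kappa=p_0/96.
\]
If $Z_t\le4$, then $I_{t+1}$ is tangled with conditional probability at least $p_0/3$, by Lemma~\ref{lem:tangled}. So the conditional mean of $V_{t+1}$ is at most
\[
(7/8)^{G_t}\Bigl(1+\kappa\,\frac{Z_t+2}{3}-4\kappa\,\mathbf 1_{Z_t\le4}\Bigr).
\]
The last factor is at most $1-2\kappa$ if $Z_t\le4$, and at most $1+\kappa Z_t/2$ otherwise. In both cases it is at most $\beta(1+\kappa Z_t)$, where $\beta=(1+2\kappa)/(1+4\kappa)$. Therefore $\E(7/8)^{G(i)}\le\E V_H\le2\beta^H$.
\end{proof}

A \emph{loop} of a tangled block $I$ is a set of slots $\{i,\dots,j-1\}$ with $i\in I^-$ and $j\in I^+$. Loops from different scales may overlap, so we must make a selection.

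\begin{lemma}\label{lem:cover}
Suppose that one loop is assigned to each tangled block. There is a pairwise disjoint subfamily of these loops such that the set $U$ of slots left uncovered satisfies
\[
|U|^2\le n\sum_i(7/8)^{G(i)}.
\]
\end{lemma}

\begin{proof}
Go through the blocks in decreasing order of size. Call a block \emph{free} if it meets no previously selected loop, and select its loop if it is free and tangled. When we reach a block which is not free, the part already covered is an initial or final segment of it, possibly all of it.

For a block $I$, let $G_I(i)$ count the tangled blocks inside $I$, including $I$ itself, which contain $i$. Put $W(I)=\sum_{i\in U\cap I}(8/7)^{G_I(i)}$. We claim that $W(I)\le|I|$ if $I$ is free, and that $W(I)\le\frac54|I|$ in any case.

This is clear at size $m_0$, and we proceed upward. If $I$ is free and not tangled, its thirds are free and the claim is inherited. If $I$ is free and tangled, its middle third is covered, so
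\[
W(I)\le\tfrac87\cdot\tfrac23\cdot\tfrac54\,|I|<|I|.
\]
If $I$ is not free, at least two of its thirds are free or completely covered, so
\[
W(I)\le\tfrac87\bigl(\tfrac23+\tfrac13\cdot\tfrac54\bigr)|I|<\tfrac54|I|.
\]
The blocks of size $m_1$ are free, and hence $\sum_{i\in U}(8/7)^{G(i)}\le n$. The lemma follows by Cauchy--Schwarz.
\end{proof}

\subsection{Bounding the number of collisions}

We have everything we need for the second main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. Fix $\varepsilon\in(0,1)$, and let $\x$ be uniformly distributed in $\Arm(n)$. With probability $1-O_\varepsilon(n^{-c_*\varepsilon})$, every closing motion of $\x$ with amplitude at most $n^{c_*\varepsilon}$ makes at least $n^{1-\varepsilon}$ pairs of edges collide. In particular, this applies to every closing motion of length at most $n^{c_*\varepsilon}$.
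\end{theorem}

\begin{proof}
Let $c_1=\min\{\frac1{20},\frac1{40}\log_3(1/\beta)\}$ and $c_*=c_1/8$. Other constants may depend on $\varepsilon$. Take $J=\lceil60/\varepsilon\rceil$, and choose powers $b$, $m_0$, $m_1$ of $3$ with
\[
k_J=b^{J+1}\asymp n^{1-\varepsilon/2},\qquad m_0\asymp n^{1-\varepsilon/5},\qquad m_1\asymp n^{1-\varepsilon/10}.
\]
For large $n$, these choices give $k_J\le m_0$ and
\begin{equation}\label{eq:parameters}
\frac{k_J}b\ge n^{1-\varepsilon},\qquad
\frac{nD_J}{m_0}\le Cn^{1/2-\varepsilon/20},\qquad
b^3m_1\le Cn^{1-\varepsilon/20},\qquad
\beta^H\le Cn^{-4c_1\varepsilon}.
\end{equation}
We may assume that Proposition~\ref{prop:regular} holds and that $\sum_i(7/8)^{G(i)}\le n^{1-2c_1\varepsilon}$. By Lemma~\ref{lem:scales} and Markov's inequality, this excludes an event of probability $O(n^{-2c_1\varepsilon})$.

Let $I$ be a tangled block of size $3m$, and cut $I^-$ and $I^+$ into blocks of size $k_J$. By Proposition~\ref{prop:regular}(b), at most $\Lambda\sqrt{m/k_J}$ pairs of them contribute to $X_{I^-I^+}(0)\ge c_0\sqrt m$. So there are blocks $A_I\subset I^-$ and $B_I\subset I^+$ of size $k_J$ with
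\[
X_{A_IB_I}(0)\ge\sqrt{k_J}/\Lambda\ge b^{-1/8}\sqrt{k_J}.
\]
Assign to $I$ the loop $\{\min A_I,\dots,\min B_I-1\}$, and select a disjoint family by Lemma~\ref{lem:cover}. Each selected loop has between $m_0$ and $m_1$ slots, so there are at most $n/m_0$ of them. They cover all but $Cn^{1-c_1\varepsilon}$ edges of the walk, counting the $O(m_1)$ edges left out at the end. Everything so far depends only on $\x$.

Suppose now that some closing motion has amplitude at most $L=n^{c_*\varepsilon}$ and fewer than $n^{1-\varepsilon}$ colliding pairs. Call a selected loop \emph{firm} if its blocks $A_I$ and $B_I$ are both stiff. The sum of $x_e(1)-x_e$ over the edges of the loop is $v_{A_IB_I}(1)$. For a firm loop, this has norm less than $3D_J$ by Proposition~\ref{prop:slide}.

At most $L^2b^3$ blocks of size $k_J$ fail to be stiff. Since the selected loops are disjoint, each such block serves as $A_I$ for at most one of them and as $B_I$ for at most one. By~\eqref{eq:parameters}, the number of edges outside firm loops is therefore at most
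\[
Cn^{1-c_1\varepsilon}+2\ell L^2b^3m_1\le CL^2n^{1-c_1\varepsilon}.
\]
We apply Cauchy--Schwarz to these edges. Because $\x(1)$ is closed,
\[
\Bigl|\sum_ex_e\Bigr|=\Bigl|\sum_e\bigl(x_e(1)-x_e\bigr)\Bigr|
\le\frac{3nD_J}{m_0}+L\sqrt{CL^2n^{1-c_1\varepsilon}}
\le Cn^{1/2-2c_*\varepsilon}.
\]
This last inequality involves only $\x$. The density of $\sum x_e$ is at most $Cn^{-3/2}$, so it holds with probability $O(n^{-6c_*\varepsilon})$.
\end{proof}

\begin{corollary}\label{cor:embedded}
Let $\x$ be uniformly distributed in $\Arm(n)$.
\begin{itemize}
\item[(a)] With probability tending to one, $\x$ has no closing motion without passages of length at most $n^{c_*/2}$.
\item[(b)] Along the closure geodesic, $\log N/\log n\to1$ in probability.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $\varepsilon=1/2$. For (b), the closure geodesic has length at most $2\log n$ with overwhelming probability, so Theorem~\ref{thm:lower} applies to it for every $\varepsilon$. The matching upper bound follows from Theorem~\ref{thm:mean} and Markov's inequality.
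\end{proof}

\section{Discussion}

The two notions of distance in~\cite{CCRS} both change character when strand passage is forbidden. Corollary~\ref{cor:embedded} shows this for length. For the max-angular distance, a motion in which no edge ever turns more than $\alpha$ from its initial direction has amplitude at most $\alpha\sqrt n$. So, with probability tending to one, any closing motion without passages must at some time turn an edge by more than $n^{-1/2+c_*/2}$. The closure geodesic needs only angles of order $n^{-1/2}$.

Corollary~\ref{cor:arcs} gives a quantitative form of the expectation in~\cite{CCRS} that closure preserves local features: a given arc of $o(n^{1/3})$ edges is unlikely to pass through itself. It does not prevent distant strands from passing through that arc. Nor do our results bear directly on the local knotting conjecture of~\cite{CCRS}, which compares probabilities and does not require individual knots to survive.

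The constant $c_*$ produced by our proof is very small, and we have not tried to optimize it. We also have no upper bound on the length needed to close a typical walk without passages, so the true order of that length is open. For motions of bounded length, we expect that the factor $n^{-\varepsilon}$ in Theorem~\ref{thm:lower} can be replaced by a constant.

\begin{conjecture}
For every $L<\infty$ and $\delta>0$ there is a $c>0$ such that, for large $n$ and with probability at least $1-\delta$, every closing motion of length at most $L$ makes at least $cn$ pairs of edges collide.
\end{conjecture}

\appendix
\section{Evaluation of the Gaussian integral}

\begin{lemma}\label{lem:gauss}
If $Z$ is a standard Gaussian vector in $\R^3$ and $0<\theta<\pi/2$, then
\[
\E\int_0^{|Z|}e^{-\frac12a^2\tan^2\theta}\,da=\sqrt{\frac2\pi}\,\bigl(\theta\cot\theta+\cos^2\theta\bigr).
\]
\end{lemma}

\begin{proof}
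Let $Z'$ be an independent standard Gaussian scalar. Rescaling $a$ shows that the left side is
\[
\sqrt{\frac\pi2}\,\cot\theta\;\Prob\bigl(|Z'|\le|Z|\tan\theta\bigr).
\]
The direction of $(Z,Z')$ is uniform on $S^3$, and the event says that its latitude lies in $[-\theta,\theta]$. This has probability $\frac4\pi\int_0^\theta\cos^2\varphi\,d\varphi=\frac2\pi(\theta+\sin\theta\cos\theta)$.
\end{proof}

\end{document}
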